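# Lower Bounds for the Dual Newton Methods in Linear Second-Order Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhadan's dual Newton methods converge super-linearly near a non-degenerate, strictly complementary solution of a second-order cone program. Under the same assumptions we show that their local order is exactly two on every problem, and that every nonzero full step ends at an infeasible point. We then allow arbitrary nonnegative step lengths that preserve feasibility. Suppose that the dual solution is not a vertex, and draw the starting point uniformly from the ε-optimal feasible points. As ε → 0, the probability that some choice of steps gives Q-quadratic convergence to the solution tends to zero. The probability that some choice gives convergence to the solution at all tends to an explicit Gaussian integral *p*. Under a dimension condition, *p* < 1 for almost all such problems. With five dual variables and three cones, *p* can be arbitrarily small.

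**Keywords:** Second-order cone programming · Dual Newton method · Exact order of convergence · Feasible step lengths · Jamming

## 1 Introduction

In a linear second-order cone program (SOCP), a linear function is minimized over an affine section of a product of Lorentz cones [1]. Zhadan [2] eliminated the primal variable from the optimality conditions and applied Newton's method to the remaining equations. He proved local super-linear convergence of the two resulting dual methods at non-degenerate, strictly complementary solutions. We call such solutions *regular*.

The methods descend from the barrier-Newton methods of linear programming [3, 4], where suitable step lengths keep the iterates in the cone and retain fast convergence. Feasibility is also natural in [2]. Away from the solution, the elimination is justified there only at feasible points, and feasible points give bounds on the optimal value. It is therefore natural to ask whether the convergence theorem of [2] has a feasible version.

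We show that in general it does not. Full steps have order exactly two and are always infeasible (Theorem 1). For shorter steps, let the regular dual solution not be a vertex, and start from a uniformly random ε-optimal feasible point. As ε → 0, the following holds (Theorems 2 and 3).

- With probability tending to one, no feasible choice of steps converges Q-quadratically to the solution. The errors cannot even satisfy $e_{k+1}=O(e_k^2\ln\ln(1/e_k))$, and the exponent of the double logarithm is sharp.
- With probability tending to one, the longest feasible step gives at best a linear rate. In linear programming this rule terminates finitely near a regular solution.
- With probability tending to an explicit number $1-p$, every feasible choice of steps converges to a non-optimal point.

Failure is typical. For example, if all cones have dimension at most three and the active constraints leave at least two tangent directions, then $p<1$ for almost all regular problems (Corollary 1).

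The closest earlier results known to us are counterexamples for other methods. Muramatsu [5] and Muramatsu and Vanderbei [6] constructed regular semidefinite programs on which affine-scaling algorithms converge to non-optimal points. In [6] even a continuous Newton trajectory does so. Wächter and Biegler [7] gave a nonconvex example on which a class of line-search interior methods stalls. Those results concern particular problems. Ours apply to every regular SOCP with a non-vertex dual solution, hold arbitrarily near the solution, cover all step rules, and give the exact limiting probability of failure.

Two classical ideas enter the proofs. Newton's method overshoots on a convex equation [8, Sect. 13.3], and the continuous Newton method moves the residual along a ray [9]. The additional observation is that one linear combination of Zhadan's equations is always strongly concave near a regular solution.

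Section 2 states the problem, and Sect. 3 treats full steps. Section 4 computes second-order terms. Sections 5 and 6 contain the main results on feasible steps, and Sect. 7 determines when $p<1$.

Norms are Euclidean, and $X^+$ is the pseudoinverse of $X$. The letters $\mu$ and $C$ denote positive constants that depend on the problem and may change between formulas.

## 2 The Problem and Its Regular Solutions

Let $K^{n_i}=\{[x^0;\bar x]\in\mathbb R^{n_i}:x^0\ge\|\bar x\|\}$ and $\mathcal K=K^{n_1}\times\dots\times K^{n_r}$. Let $A=[A_1,\dots,A_r]$ have $m$ linearly independent rows. The primal and dual problems are

$$\min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\qquad \max\{\langle b,u\rangle: y(u)=c-A^Tu\in\mathcal K\}.\tag{1}$$

The dual feasible set is $\mathcal F=\{u:y(u)\in\mathcal K\}$.

In each block put $x_i\circ y_i=[\langle x_i,y_i\rangle;\,x_i^0\bar y_i+y_i^0\bar x_i]$. Define the symmetric block-arrow matrix $L(x)$ by $L(x)y=x\circ y$. It is positive semidefinite exactly when $x\in\mathcal K$.

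**Definition 1.** Solutions $x_*$ and $u_*$ of (1), with $y_*=y(u_*)$ and $x_*\circ y_*=0$, are *regular* if

$$x_*+y_*\in\operatorname{int}\mathcal K,\qquad \ker A\cap\ker L(y_*)=\{0\},\qquad \operatorname{im}A^T\cap\ker L(x_*)=\{0\}.$$

The tangent space to $\mathcal K$ at $y$ is $\operatorname{im}L(y)$, so these are exactly the assumptions of [2, Theorem 1]. The last condition implies that $u_*$ is the only dual solution.

At a regular solution the blocks fall into three index sets:

- $i\in J_I$ if $y_{*,i}=0$ and $x_{*,i}$ is interior;
- $i\in J_N$ if $x_{*,i}=0$ and $y_{*,i}$ is interior;
- $i\in J_F$ if both are nonzero boundary points.

For $i\in J_F$ the kernel of $L(y_{*,i})$ is spanned by $x_{*,i}$, and

$$x_{*,i}=\rho_iRy_{*,i},\qquad \rho_i=x_{*,i}^0/y_{*,i}^0,\qquad R=\operatorname{Diag}(1,-1,\dots,-1).$$

We write $h=u-u_*$ and $h_k=u_k-u_*$. The objective gap is

$$\Delta(u)=\langle b,u_*-u\rangle=\langle x_*,y(u)\rangle.$$

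## 3 The Dual Methods with Full Steps

Following [2], put

$$\Phi(u)=A^TA+L(y(u)),\qquad x(u)=\Phi^{-1}(u)A^Tb,\qquad F(u)=Ax(u)-b.$$

Wherever $\Phi(u)$ is nonsingular,

$$x(u)\circ y(u)=-A^TF(u),\qquad G(u):=F'(u)=A\Phi^{-1}(u)L(x(u))A^T.\tag{2}$$

**Proposition 1** ([2, Proposition 3 and Lemma 2]). *At a regular solution, $\Phi(u_*)$ is positive definite, $x(u_*)=x_*$, and $G_*=G(u_*)$ is nonsingular.*

We study the process

$$u_{k+1}=u_k+\alpha_kd(u_k),\qquad d(u)=-G^{-1}(u)F(u),\qquad \alpha_k\ge0.\tag{3}$$

The first method of [2] is the case $\alpha_k\equiv1$.

The second method treats $y$ as an independent variable. For a parameter $\tau>0$ it defines $x$ by $(A^TA+L(y))x=A^Tb+\tau(y-y(u))$, and it applies Newton's method to $Ax-b=0$, $y\circ x=0$. The combination

$$A^T(Ax-b)+y\circ x=\tau(y-y(u))$$

of these equations is affine. Hence one full step reaches the plane $y=y(u)$, and on this plane the Newton direction is $[d(u);-A^Td(u)]$. It therefore suffices to study (3).

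Define

$$E(x,u)=\|Ax-b\|^2+\langle x,L(y(u))x\rangle,\qquad \psi(u)=-\langle b,F(u)\rangle.$$

Note that $E(\cdot,u)\ge0$ whenever $u\in\mathcal F$.

**Lemma 1.** *Let $\Phi(u)$ be nonsingular, let $e\in\mathbb R^m$, and put $a=x(u)\circ A^Te$. Then for all $\xi$,*

$$E(x(u)+\xi,u+e)=\psi(u)-\langle b,G(u)e\rangle-2\langle a,\xi\rangle+\langle\xi,\Phi(u+e)\xi\rangle.\tag{4}$$

*In particular, $\psi(u)\ge0$ if $u\in\mathcal F$, and $\psi(u)=\min_xE(x,u)$ if $\Phi(u)$ is positive definite.*

*Proof.* We have $E(x,u)=\langle x,\Phi(u)x\rangle-2\langle A^Tb,x\rangle+\|b\|^2$. Completing the square gives (4) for $e=0$. Replacing $u$ by $u+e$ in the second argument of $E$ subtracts

$$\langle x(u),a\rangle+2\langle a,\xi\rangle+\langle\xi,L(A^Te)\xi\rangle.$$

Finally, $\langle x(u),a\rangle=\langle b,A\Phi^{-1}(u)a\rangle=\langle b,G(u)e\rangle$. □

**Theorem 1.** *(a) Let $\Phi(u)$ and $G(u)$ be nonsingular and $F(u)\ne0$. Then $u+d(u)\notin\mathcal F$. If also $u\in\mathcal F$, then $u+\alpha d(u)\notin\mathcal F$ for every $\alpha\ge1$.*

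*(b) For all $u$ sufficiently close to a regular solution,*

$$\mu\|u-u_*\|^2\le\|u+d(u)-u_*\|\le C\|u-u_*\|^2.$$

*Proof.* Take $e=\alpha d(u)$ in Lemma 1, with $\alpha\ge1$. Then $A\Phi^{-1}(u)a=-\alpha F(u)$, so $a\ne0$. The part of (4) that does not depend on $\xi$ is $(1-\alpha)\psi(u)$, which is nonpositive in both cases of (a). Thus (4) is negative when $\xi$ is a small positive multiple of $a$. This proves (a).

The upper bound in (b) is the usual Newton estimate. For the lower bound, put $u_+=u+d(u)$ and minimize (4) over $\xi$. Since $\psi(u_*)=0$,

$$C\|u_+-u_*\|\ge-\psi(u_+)=\langle a,\Phi^{-1}(u_+)a\rangle\ge\mu\|a\|^2.$$

Moreover $\|F(u)\|\le C\|a\|$, and $\|F(u)\|\ge\mu\|h\|$ by Proposition 1. □

**Definition 2.** A *feasible run* is a sequence (3) contained in $\mathcal F$. No other restriction is placed on the steps. The *longest-step run* takes the largest feasible $\alpha_k$ at every iteration. A point $u_0\in\mathcal F$ is *trapped* if no feasible run from it converges to $u_*$.

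*Remark 1.* In linear programming (all $n_i=1$), the longest-step run reaches a regular solution in at most $m$ steps from every nearby feasible point. Indeed, differentiating the first identity of (2) along $d(u)$ shows that $y_i(u)=0$ and $x_i(u)\ne0$ imply $A_i^Td(u)=0$. So active constraints stay active. Each step has $\alpha_k<1$ and activates another of the $m$ constraints that determine $u_*$.

## 4 Curvature in the Dual Problem

From now on the solution is regular. For $i\in J_F$ put

$$\ell_i(h)=-\langle x_{*,i},A_i^Th\rangle,\qquad S_i=-\rho_iA_iRA_i^T,$$

$$g_i(u)=\tfrac12\rho_i\langle y_i(u),Ry_i(u)\rangle=\ell_i(h)-\tfrac12\langle h,S_ih\rangle.\tag{5}$$

Near $u_*$ the $i$-th constraint is equivalent to $g_i(u)\ge0$. The matrix $S_i$ is the curvature term from the second-order optimality conditions [10].

The tangent space to the active constraints is

$$\mathcal T=\{v:A^Tv\in\operatorname{im}L(y_*)\}=\{v:\ \ell_i(v)=0\ (i\in J_F),\ \ A_i^Tv=0\ (i\in J_I)\}.$$

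The scalar equations on the right are independent, because $\ker A\cap\ker L(y_*)=\{0\}$. Hence

$$\dim\mathcal T=m-|J_F|-\sum_{i\in J_I}n_i.$$

We call $u_*$ a *vertex* if $\mathcal T=\{0\}$.

Define self-adjoint operators on $\mathcal T$ by

$$\langle v,H_iv\rangle=\langle v,S_iv\rangle,\qquad H=\sum_{i\in J_F}H_i,\qquad \langle v,Mv\rangle=\langle A^Tv,L(y_*)^+A^Tv\rangle.$$

**Lemma 2.** *Each $H_i$ is positive semidefinite of rank at most $n_i-2$. The operator $H$ is positive definite, and $G_*v=(I+M)^{-1}Hv$ for $v\in\mathcal T$.*

*Proof.* For $i\in J_F$, let $\Pi_i$ be the orthogonal projector onto $\{x_{*,i},y_{*,i}\}^\perp$. This subspace has dimension $n_i-2$. On it, $R$, $L(x_{*,i})$ and $L(y_{*,i})$ act as the scalars $-1$, $x_{*,i}^0$ and $y_{*,i}^0$.

For $v\in\mathcal T$, the vector $A_i^Tv$ is $\Pi_iA_i^Tv$ plus a multiple of $y_{*,i}$. Therefore $\langle v,H_iv\rangle=\rho_i\|\Pi_iA_i^Tv\|^2$, which proves the first assertion. Also, $L(x_*)A^Tv$ has blocks $x^0_{*,i}\Pi_iA_i^Tv$ for $i\in J_F$ and zero blocks elsewhere. In particular it lies in $\operatorname{im}L(y_*)$.

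Put $\xi=\Phi^{-1}(u_*)L(x_*)A^Tv$. Then $G_*v=A\xi$ and

$$A^TG_*v+L(y_*)\xi=L(x_*)A^Tv.$$

This shows that $G_*v\in\mathcal T$. Taking the scalar product with $L(y_*)^+A^Tv'$, where $v'\in\mathcal T$, gives

$$\langle v',MG_*v\rangle+\langle v',G_*v\rangle=\langle v',Hv\rangle.$$

This is the stated formula. Since $G_*$ is nonsingular, so is $H$. □

For $v\in\mathcal T$ and $i\in J_F$ introduce the quadratic forms

$$\kappa_i(v)=\tfrac12\langle v,H_iv\rangle\ge0,\qquad \sigma_i(v)=\frac{\langle H_iv,(I+M)^{-1}Hv\rangle}{2x_{*,i}^0}.\tag{6}$$

We use the normalized residual as a local coordinate:

$$z(u)=G_*^{-1}F(u)=h+Q(h)+O(\|h\|^3),$$

where $Q$ is homogeneous of degree two. In this coordinate $\psi$ is linear: $\psi(u)=\lambda(z(u))$ with $\lambda(z)=-\langle b,G_*z\rangle$.

**Lemma 3.** *(a) $\lambda(Q(h))\le-\mu\|h\|^2$ for all $h\in\mathbb R^m$.*

*(b) If $i\in J_F$ and $v\in\mathcal T$, then $\ell_i(Q(v))=\sigma_i(v)-\kappa_i(v)$.*

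*(c) If $i\in J_I$, then $y_i(u)=-(I+O(\|h\|))A_i^Tz(u)$, and $A_i^TQ(v)=0$ for $v\in\mathcal T$.*

*Proof.* (a) Apply (4) at $u_*$ with $e=h$ and minimize over $\xi$. The quadratic term of $\psi(u_*+h)$ is $-\langle a,\Phi^{-1}(u_*)a\rangle$, where $a=L(x_*)A^Th$. By regularity, $a\ne0$ for $h\ne0$.

(b) Take the scalar product of the $i$-th block of the first identity in (2) with $\rho_iRy_i(u)$. Since $\langle Ry_i,x_i\circ y_i\rangle=x_i^0\langle y_i,Ry_i\rangle$, we obtain

$$2x_i^0(u)g_i(u)=\ell_i(F(u))-\langle h,S_iF(u)\rangle.$$

The linear terms give $\ell_i(G_*h)=2x_{*,i}^0\ell_i(h)$ for all $h$. Hence $\ell_i(F(u))=2x_{*,i}^0\ell_i(z(u))$. For $h=v\in\mathcal T$ the quadratic terms now give

$$-2x_{*,i}^0\kappa_i(v)=2x_{*,i}^0\ell_i(Q(v))-\langle v,S_iG_*v\rangle.$$

It remains to apply Lemma 2.

(c) Here $y_i(u)=-A_i^Th$, so the linear terms of (2) give $A_i^TG_*=L(x_{*,i})A_i^T$. Consequently

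$$L(x_i(u))\,y_i(u)=-L(x_{*,i})A_i^Tz(u).$$

The matrix $L(x_{*,i})$ is nonsingular, which proves the first claim. For small $h\in\mathcal T$ the left side vanishes, which proves the second. □

## 5 A Bound for All Feasible Runs

For steps $\alpha_j\in[0,1)$ put $z_k=z(u_k)$ and

$$s_k=\prod_{j<k}(1-\alpha_j),\qquad t_k=\sum_{j<k}\frac{(s_j-s_{j+1})^2}{s_{j+1}},\qquad \zeta_k=\frac{z_k}{s_k}.$$

If $F$ were affine, $\zeta_k$ would be constant. The next lemma shows that its drift is governed by $t_k$.

**Lemma 4.** *There are $\delta,C>0$ with the following property. Let $0<\|h_0\|\le\delta$, let $\alpha_0,\dots,\alpha_k\in[0,1)$, and suppose that $t_k\|z_0\|\le\delta$. Then $u_1,\dots,u_{k+1}$ are defined. For $j\le k$,*

$$\tfrac14s_j\|z_0\|\le\|h_j\|\le3s_j\|z_0\|,\qquad \|d(u_j)\|\le3s_j\|z_0\|,\tag{7}$$

$$\zeta_{j+1}=\zeta_j+(t_{j+1}-t_j)q_j,\qquad \|q_j-Q(z_0)\|\le C(1+t_j)\|z_0\|^3.\tag{8}$$

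*Proof.* We have $d(u)=-z(u)+O(\|h\|^2)$. Choose a closed ball $U$ around $u_*$ on which $\Phi$ and $G$ are nonsingular, $\frac12\|h\|\le\|z\|\le2\|h\|$, and $\|d\|\le2\|z\|$. If $u$ and $u+\alpha d(u)$ lie in $U$ and $0\le\alpha\le1$, Taylor's formula gives

$$z(u+\alpha d(u))=(1-\alpha)z(u)+\alpha^2\big[Q(z(u))+O(\|z(u)\|^3)\big],\tag{9}$$

uniformly in $\alpha$.

Suppose that $u_j\in U$ and $\|\zeta_j-z_0\|\le\frac12\|z_0\|$, as holds for $j=0$. Then (7) holds, so $\|h_{j+1}\|\le6\|z_0\|\le12\delta$. Thus $u_{j+1}\in U$ if $\delta$ is small. Dividing (9) by $s_{j+1}$ gives the equality in (8), with $q_j=Q(\zeta_j)+O(\|z_0\|^3)$.

In particular $\|q_j\|\le C\|z_0\|^2$. Summing over the steps so far gives $\|\zeta_{j+1}-z_0\|\le Ct_{j+1}\|z_0\|^2$. For $j<k$ and small $\delta$ this is at most $\frac12\|z_0\|$, so the induction continues. The same bound on $\|\zeta_j-z_0\|$ gives the estimate for $q_j$ in (8). □

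**Theorem 2.** *For a regular solution there are $\delta_0,C>0$ with the following property. Let $u_0\in\mathcal F$ satisfy $0<\|h_0\|\le\delta_0$ and $\Delta(u_0)\le\delta_0\|h_0\|$. Then every feasible run from $u_0$ has all $\alpha_k<1$, satisfies (7) and (8), and converges. Moreover,*

$$\sup_kt_k\le C\frac{\Delta(u_0)}{\|h_0\|^2},\qquad \sum_{k\ge0}\frac{\|u_{k+1}-u_k\|^2}{\|u_{k+1}-u_*\|}\le C\frac{\Delta(u_0)}{\|h_0\|}.\tag{10}$$

*If the limit is $u_*$, then $\|h_{k+1}\|/\|h_k\|^2\to\infty$.*

*Proof.* By Lemma 3(a), we may decrease $\delta$ in Lemma 4 so that (8) implies $\lambda(q_j)\le-\mu\|z_0\|^2$. Since $Cx_*-x_*\circ x_*\in\mathcal K$ for large $C$, Lemma 1 gives

$$\psi(u_0)\le E(x_*,u_0)=\langle x_*\circ x_*,y(u_0)\rangle\le C\Delta(u_0).$$

Assume inductively that $\alpha_j<1$ for $j<k$ and that $t_k\|z_0\|\le\delta$. By Lemma 4, $u_k$ is close to $u_*$ and different from it. Theorem 1(a) then gives $\alpha_k<1$. Since $u_{k+1}$ is feasible,

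$$0\le\frac{\psi(u_{k+1})}{s_{k+1}}=\lambda(\zeta_{k+1})\le\psi(u_0)-\mu t_{k+1}\|z_0\|^2.$$

Hence $t_{k+1}\le C\Delta(u_0)/\|h_0\|^2$. For small $\delta_0$ this implies $t_{k+1}\|z_0\|\le\delta$, which completes the induction.

By (7), $\|u_{k+1}-u_k\|\le3(s_k-s_{k+1})\|z_0\|$. So the run converges, and the series in (10) is at most $36\|z_0\|\sup_kt_k$. Finally,

$$\frac{\|h_k\|^2}{\|h_{k+1}\|}\le2\|h_{k+1}\|+2\frac{\|u_{k+1}-u_k\|^2}{\|h_{k+1}\|},$$

and the right side tends to zero if $u_k\to u_*$. □

## 6 Local Convergence from Nearly Optimal Points

Assume that $\mathcal T\ne\{0\}$, and let $\mathcal F_\varepsilon=\{u\in\mathcal F:\Delta(u)\le\varepsilon\}$. We write starting points as

$$u_0=u_*+\sqrt\varepsilon\,v+\varepsilon w,\qquad v\in\mathcal T,\quad w\in\mathcal T^\perp.\tag{11}$$

Put $\gamma_i=\ell_i(w)-\kappa_i(v)$ for $i\in J_F$, and $\eta_i=-A_i^Tw$ for $i\in J_I$. The equations defining $\mathcal T$ are independent, so $(v,w)\mapsto(v,\gamma,\eta)$ is a bijection with constant Jacobian. In these coordinates,

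$$g_i(u_0)=\varepsilon(\gamma_i+O(\sqrt\varepsilon)),\qquad y_i(u_0)=\varepsilon\eta_i\ \ (i\in J_I),\qquad \Delta(u_0)=\varepsilon D,\tag{12}$$

uniformly on bounded sets, where

$$D=\tfrac12\langle v,Hv\rangle+\sum_{i\in J_F}\gamma_i+\sum_{i\in J_I}\langle x_{*,i},\eta_i\rangle.$$

Let $\mathcal C$ be the set of pairs $(v,w)$ with all $\gamma_i\ge0$ and all $\eta_i\in K^{n_i}$. Put $\mathcal B=\mathcal C\cap\{D\le1\}$. Let $\mathcal B_\varepsilon$ be the set of pairs for which the point (11) lies in $\mathcal F_\varepsilon$.

**Lemma 5.** *For small $\varepsilon$ the sets $\mathcal B_\varepsilon$ are uniformly bounded. As $\varepsilon\to0$, their indicator functions converge almost everywhere to that of $\mathcal B$.*

*Proof.* The set $\mathcal B$ is convex with nonempty interior. It is compact because $H$ is positive definite and $x_{*,i}$ is interior for $i\in J_I$.

By (12), a point satisfying the constraints of $\mathcal B$ strictly lies in $\mathcal B_\varepsilon$ for small $\varepsilon$. Likewise, a compact set disjoint from $\mathcal B$ is disjoint from $\mathcal B_\varepsilon$ for small $\varepsilon$. This proves the convergence. Applying it to a large sphere proves boundedness, since $\mathcal B_\varepsilon$ is convex and contains the origin. □

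**Lemma 6.** *Fix $(v,w)\in\operatorname{int}\mathcal B$ with $v\ne0$, and fix $\bar t>0$. For small $\varepsilon$, consider any sequence (3) starting from (11), with steps in $[0,1)$ and $\sup_kt_k\le\bar t$. Then $y_i(u_k)$ is interior for $i\notin J_F$. For $i\in J_F$,*

$$\frac{g_i(u_k)}{\varepsilon s_k}=\gamma_i+(1-s_k)\sigma_i+t_k(\sigma_i-\kappa_i)+O(\sqrt\varepsilon),\tag{13}$$

*where $\sigma_i=\sigma_i(v)$ and $\kappa_i=\kappa_i(v)$. The error is uniform in $k$ and in the steps. For a suitable $\bar t$ depending on $v$, this covers all feasible runs.*

*Proof.* We have $z_0=\sqrt\varepsilon v+\varepsilon(w+Q(v))+O(\varepsilon^{3/2})$. Lemma 4 gives

$$q_k=\varepsilon Q(v)+O(\varepsilon^{3/2}),\qquad \zeta_k=\sqrt\varepsilon v+\varepsilon\big(w+(1+t_k)Q(v)\big)+O(\varepsilon^{3/2}).\tag{14}$$

For $i\in J_I$, Lemma 3(c) gives $y_i(u_k)=\varepsilon s_k(\eta_i+O(\sqrt\varepsilon))$, which is interior. The blocks in $J_N$ are interior by continuity.

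For $i\in J_F$, substitute $h=z-Q(z)+O(\|z\|^3)$ and $z=s_k\zeta_k$ into (5). By Lemma 3(b),

$$g_i(u_k)/s_k=\ell_i(\zeta_k)-\varepsilon s_k\big(\sigma_i+O(\sqrt\varepsilon)\big).\tag{15}$$

By (14) and Lemma 3(b),

$$\ell_i(\zeta_k)=\varepsilon\big(\gamma_i+\sigma_i+t_k(\sigma_i-\kappa_i)\big)+O(\varepsilon^{3/2}).$$

Together these prove (13).

Finally, $\Delta(u_0)\le\varepsilon$ and $\|h_0\|\ge\sqrt\varepsilon\|v\|$. So Theorem 2 applies for small $\varepsilon$, and it gives $\sup_kt_k\le C/\|v\|^2$ on every feasible run. □

**Theorem 3.** *Let the solution be regular with $\mathcal T\ne\{0\}$, and let $u_0$ be uniformly distributed on $\mathcal F_\varepsilon$. As $\varepsilon\to0$, the probability that $u_0$ is not trapped tends to*

$$p=\mathbb E\exp\Big(-\sum_{i\in J_F}\max\{0,-\sigma_i(v)\}\Big),\tag{16}$$

*where $v$ is the centered Gaussian vector in $\mathcal T$ with covariance $H^{-1}$. In addition, the following hold with probability tending to one.*

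*(a) Every feasible run converges. Every feasible run that converges to $u_*$ satisfies*

$$\lim_{k\to\infty}\frac{\|h_{k+1}\|}{\|h_k\|^2}=\infty,\qquad \limsup_{k\to\infty}\frac{\|h_{k+1}\|}{\|h_k\|^2\ln\ln(1/\|h_k\|)}=\infty.$$

*(b) If $u_0$ is not trapped, then for every $\theta>1$ some strictly feasible run converges to $u_*$ with*

$$\|h_{k+1}\|=O\big(\|h_k\|^2(\ln\ln(1/\|h_k\|))^\theta\big).$$

*(c) The longest-step run satisfies $\inf_k\|h_{k+1}\|/\|h_k\|>0$.*

*Proof.* The events in question are Boolean combinations of projections of Borel sets, so they are Lebesgue measurable. By Lemma 5 and dominated convergence, it suffices to fix $(v,w)\in\operatorname{int}\mathcal B$ and determine what happens for all small $\varepsilon$. Discarding a null set, we assume that $v\ne0$ and that $\gamma_i+\sigma_i\ne0$ for all $i\in J_F$.

*Trapped points.* Suppose that $\gamma_i+\sigma_i<0$ for some $i$. Then $\sigma_i<0$, so the term with $t_k$ in (13) is nonpositive. On every feasible run, therefore,

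$$0\le\gamma_i+\sigma_i+s_k|\sigma_i|+O(\sqrt\varepsilon).$$

Thus $s_k$ is bounded away from zero. By (7), $u_0$ is trapped.

*Points that are not trapped.* Suppose that $\gamma_i+\sigma_i>0$ for all $i$. Then

$$\gamma_i+(1-s_k)\sigma_i\ge\min\{\gamma_i,\gamma_i+\sigma_i\}>0.$$

By Lemma 6 there is $t_*>0$ such that, for small $\varepsilon$, all steps with $\sup_kt_k\le t_*$ give strictly feasible runs. A constant step $\alpha\in(0,1)$ has $s_k\to0$ and $\sup_kt_k=\alpha/(1-\alpha)$. Taking $\alpha$ small shows that $u_0$ is not trapped.

*The probability.* The limit is therefore $\operatorname{vol}(\mathcal C'\cap\{D\le1\})/\operatorname{vol}\mathcal B$, where $\mathcal C'$ is the part of $\mathcal C$ on which all $\gamma_i+\sigma_i>0$.

The dilations $(v,w)\mapsto(\sqrt\tau v,\tau w)$ preserve $\mathcal C$ and $\mathcal C'$. They multiply $D$ by $\tau$ and volumes by $\tau^\nu$, where $\nu=m-\frac12\dim\mathcal T$. Hence

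$$\int_{\mathcal C'}e^{-D}=\Gamma(1+\nu)\operatorname{vol}(\mathcal C'\cap\{D\le1\}),$$

and the same holds for $\mathcal C$. So the limit is the probability of $\mathcal C'$ under the density proportional to $e^{-D}$ on $\mathcal C$. Under this density $v$ is Gaussian with covariance $H^{-1}$, and the $\gamma_i$ are standard exponential variables independent of each other and of $v$. Conditioning on $v$ gives (16).

*Proof of (a).* Convergence and the first limit follow from Theorem 2. In particular $\|h_{k+1}\|\ge\|h_k\|^2$ for large $k$, so $\ln\ln(1/\|h_k\|)=O(k)$.

Suppose that the upper limit in (a) is finite. Then convergence is super-linear, so $\|u_{k+1}-u_k\|\ge\frac12\|h_k\|$ for large $k$. The terms of the series in (10) are then eventually at least a positive multiple of $1/k$, a contradiction.

*Proof of (b).* Fix $\alpha>0$ with $\alpha/(1-\alpha)\le t_*/2$ and $\alpha<1$. Choose the steps so that

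$$s_k=(1-\alpha)^k\quad(k\le N),\qquad s_{k+1}=k^\theta s_k^2\quad(k\ge N).$$

Take $N\ge3$ so large that $N^{2\theta}s_N\le1$ and $\sum_{k\ge N}k^{-\theta}\le t_*/2$. Since $(k+1)^2\le k^3$ for $k\ge3$, induction gives $k^{2\theta}s_k\le1$ for all $k\ge N$.

Hence $s_{k+1}\le s_k^{3/2}$ for $k\ge N$. So the steps lie in $[0,1)$, and $k=O(\ln\ln(1/s_k))$. Also $t_{k+1}-t_k\le k^{-\theta}$ for $k\ge N$, so $\sup_kt_k\le t_*$. The run is strictly feasible, and (7) gives the stated rate.

*Proof of (c).* By (7), it suffices to bound $1-\alpha_k$ away from zero. This is immediate unless $s_k\to0$, so assume that $s_k\to0$.

For each $k\ge1$ the point $u_k$ lies on the boundary of $\mathcal F$. By Lemma 6, $g_i(u_k)=0$ for some $i\in J_F$. Consider an index $i$ for which this occurs infinitely often. Then $\sigma_i<\kappa_i$, since otherwise (13) would be positive for all $k$. By (14), $\ell_i(q_j)\le-\mu\varepsilon$ for all $j$, where the constants may now depend on $(v,w)$. Thus $\ell_i(\zeta_k)$ is nonincreasing.

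Whenever $g_i(u_k)=0$, equation (15) gives $|\ell_i(\zeta_k)|\le C\varepsilon s_k$. So $\ell_i(\zeta_k)$ decreases to zero and is always nonnegative. At every $k$ with $g_i(u_k)=0$ we obtain

$$\mu\varepsilon\,\frac{s_k\alpha_k^2}{1-\alpha_k}=\mu\varepsilon(t_{k+1}-t_k)\le\ell_i(\zeta_k)-\ell_i(\zeta_{k+1})\le C\varepsilon s_k.$$

This bounds $1-\alpha_k$ away from zero. The finitely many indices $i$ of this kind cover all large $k$. □

## 7 Problems with Trapped Points

By (16), $p<1$ exactly when some form $\sigma_i$ takes a negative value. To see how often this happens, replace $Ax=b$ by the equivalent system $PAx=Pb$, with $P$ nonsingular.

Identify the new dual variable $\tilde u$ with $u=P^T\tilde u$. Regularity, the vector $x_*$, the space $\mathcal T$, and the quadratic forms of $H_i$ and $M$ are unchanged. Only the Euclidean norm changes. Thus (6) becomes

$$\sigma_i(v)=\frac{\langle H_iv,XHv\rangle}{2x^0_{*,i}},\qquad X=(W+M)^{-1},\qquad \langle v,Wv\rangle=\|P^{-T}v\|^2.$$

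As $P$ varies, $W$ runs through all positive definite operators on $\mathcal T$. Therefore $X$ does too, up to a positive scalar factor.

**Theorem 4.** *Let the solution be regular with $\mathcal T\ne\{0\}$.*

*(a) If every $H_i$ is a multiple of $H$, then $p=1$ for all $P$.*

*(b) If some $H_i$ is nonzero and singular, then $p<1$ for all $P$ outside a proper algebraic set.*

*(c) In the remaining case, each of $p=1$ and $p<1$ holds on a nonempty open set of matrices $P$.*

*Proof.* (a) Each $\sigma_i$ is a nonnegative multiple of $\langle Hv,XHv\rangle$.

(b) Take $v_0\ne0$ with $H_iv_0=0$. If $\sigma_i\ge0$, then $v_0$ minimizes $\sigma_i$, so the gradient vanishes there. This means $H_iXHv_0=0$, which is a rational equation in $P$. It does not hold identically: the vectors $XHv_0$, with $X$ positive definite, fill an open half-space, and $H_i\ne0$.

(c) Every $H_i$ is now zero or positive definite. When $X$ is a multiple of $H^{-1}$, each $\sigma_i$ is accordingly zero or positive definite. This persists for nearby $P$, and it gives $p=1$.

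On the other hand, some $H_i$ is not a multiple of $H$. So $H_iv$ and $Hv$ are linearly independent for some $v$. There is then a positive definite $X$ with $\langle H_iv,XHv\rangle<0$, and this also persists under perturbation. □

**Corollary 1.** *Fix $m,n_1,\dots,n_r$. For Lebesgue-almost all data $(A,b,c)$ the following holds. If (1) has a regular solution with $\mathcal T\ne\{0\}$ and $\dim\mathcal T\ge\max_in_i-1$, then $p<1$.*

*Proof.* By Lemma 2, all $H_i$ are singular and at least one is nonzero. So Theorem 4(b) applies.

Let $\mathcal E$ be the set of data that satisfy the hypothesis and have $p=1$. It is semialgebraic, hence measurable. For each $(A,b,c)$, the matrices $P$ with $(PA,Pb,c)\in\mathcal E$ form a null set. By Fubini's theorem, for almost every $P$ the preimage of $\mathcal E$ under $(A,b,c)\mapsto(PA,Pb,c)$ is null. This map is linear and invertible, so $\mathcal E$ is null. □

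The examples below also satisfy the standing assumption of [2] that *every* feasible dual point is non-degenerate. This means that $\ker A\cap\ker L(y(u))=\{0\}$ for all $u\in\mathcal F$.

**Proposition 2.** *Consider problems with a regular solution and a compact dual feasible set, all of whose points are non-degenerate.*

*(a) With $m=5$ and three cones $K^3$, the number $p$ can be arbitrarily small.*

*(b) There is $p_0<1$ such that, for every $N\ge1$, one such problem has $m=5N$, integer data of absolute value at most $4$, and $p=p_0^N$.*

*Proof.* Let $0<\beta<1$ and $u=[w_1;w_2;w_3;v_1;v_2]$. Maximize $-(w_1+w_2+w_3)$ subject to $y_1,y_2,y_3\in K^3$, where

$$y_1=[1;\,1-w_1;\,v_1],\qquad y_2=\beta^{-2}[1;\,1-w_2;\,v_2+\beta v_1],\qquad y_3=\beta^{-2}[1;\,1-w_3;\,v_2-\beta v_1].$$

The feasible set is compact. A linear dependence among the normals of active constraints can involve only blocks with $w_i=1$. It must involve all three blocks, because the forms $v_1$ and $v_2\pm\beta v_1$ are pairwise independent. This would require $|v_1|=|v_2+\beta v_1|=|v_2-\beta v_1|=1$, which is impossible for $0<\beta<1$. So all feasible points are non-degenerate.

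The solution is $u_*=0$, with $x_{*,1}=[1;-1;0]$ and $x_{*,2}=x_{*,3}=\beta^2[1;-1;0]$. It is strictly complementary. The identity $[1;-1;0]\circ[0;a;a']=[-a;a;a']$ shows that $L(x_*)A^T$ is injective. Hence the solution is regular.

Here $\mathcal T=\{w_1=w_2=w_3=0\}$. The forms $\langle v,H_iv\rangle$ are $v_1^2$ and $(v_2\pm\beta v_1)^2$, and

$$H=\operatorname{Diag}(1+2\beta^2,\,2),\qquad I+M=\operatorname{Diag}(4,\,1+2\beta^{-2}).$$

Therefore

$$\sigma_{2,3}(v)=\frac12(v_2\pm\beta v_1)\left(\frac{2v_2}{2+\beta^2}\pm\frac{(1+2\beta^2)v_1}{4\beta}\right)=\pm\frac{v_1v_2}{8\beta}+O(\|v\|^2),$$

uniformly in $\beta$. As $\beta\to0$, the integrand in (16) tends to zero whenever $v_1v_2\ne0$. The Gaussian densities are bounded by a fixed multiple of $e^{-\|v\|^2/2}$. Thus $p\to0$, which proves (a).

For $\beta=\frac12$ the data are integers of absolute value at most $4$. The two linear factors of $\sigma_2$ are independent, so $\sigma_2$ is indefinite and $p=p_0<1$. For the direct sum of $N$ copies of this problem, the expectation (16) factorizes. This proves (b). □

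## 8 Conclusion

At a regular solution, the full-step methods of [2] have local order exactly two, and each nonzero step ends at an infeasible point. If the solution is not a vertex, restoring feasibility by step lengths rules out Q-quadratic convergence from asymptotically all ε-optimal starting points. It rules out convergence to the solution altogether from a limiting fraction $1-p$ of them. This fraction is generically positive under the dimension condition of Corollary 1, and it can be arbitrarily close to one.

These fractions refer to level sets of the objective, not to Euclidean balls. The results concern the direction $d(u)$ only. They show that a feasible variant with a general local convergence guarantee must change the direction as well as the step length.
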